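# Elementary convergence proofs for implicit mass-matrix penalization, with a rate for the harmonic chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Plecháč and Rousset that a thermostatted harmonic chain with rescaled mass penalty $\bar\nu$ converges to the unpenalized chain as $\bar\nu\to0$, uniformly in the number of particles. The hypotheses are theirs: a bounded exterior potential with Lipschitz force, and canonical initial data. The proof applies one scalar energy inequality twice. It bounds the mean square error in position by $C\bar\nu^{2/3}$ on finite time intervals, where the original argument gave no rate. The exponent is attained by the chain without friction or exterior potential. For smooth, non-explosive systems of fixed size with convergent initial data, the small penalty, large penalty and infinite stiffness limits are obtained together from continuous dependence for an ordinary differential equation. The last two limits require a regular constraint manifold.

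## 1. Introduction

The subject of this paper is the dynamical error made when the fast degrees of freedom of a mechanical system are given additional inertia. Fast oscillations limit the time step of a molecular simulation, and slowing them down relaxes that limit. The procedure is justified only if the slow motion survives it.

Modified mass tensors were introduced by Bennett [1]. The implicit mass-matrix penalization (IMMP) of Plecháč and Rousset [8] starts from a Hamiltonian $\frac12p^TM^{-1}p+V(q)$ and fast variables $\xi:\mathbb R^d\to\mathbb R^n$. It changes the mass and adds a corrector of Fixman type [3] to the potential:

$$
M_\nu(q)=M+\nu^2\,\nabla\xi\,M_z\nabla^T\xi,\qquad V_{\mathrm{fix},\nu}=\frac1{2\beta}\ln\det M_\nu. \tag{1.1}
$$

Here $\nu$ is the penalty, $M_z$ is an auxiliary mass matrix and $\beta$ is the inverse temperature. For the continuous-time dynamics, two kinds of convergence are established in [8].

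(i) *Fixed size.* The process tends to the original Langevin process as $\nu\to0$, to a constrained process as $\nu\to\infty$, and to an effective process on the slow manifold when the penalty grows with the stiffness [8, Propositions 3.6, 3.7 and 6.6].

(ii) *Growing size.* For a harmonic chain of $N$ particles with $\nu=\bar\nu N$, the positions satisfy [8, Proposition 7.1]

$$
\lim_{\bar\nu\to0}\limsup_{N\to\infty}\mathbb E\|q^{\bar\nu}(t)-q^0(t)\|_{\ell_2}^2=0. \tag{1.2}
$$

No statement in [8] is labelled a theorem. We take (1.2) as the main one: it has much the longest proof, and it is the only one of these limits that does not follow from continuity of the coefficients. The limits (i) are reproved as well. Time discretization is not considered.

The only earlier proof of (1.2) known to us is that of Plecháč and Rousset. It bounds a wave semigroup in a $\bar\nu$-dependent norm, expands the error by Duhamel's formula and estimates a stochastic convolution. It then uses stationarity of the unpenalized chain, compares the force with that of a continuum Gaussian field, and passes two limits through a series.

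None of these steps is needed below. Each normal mode is a damped oscillator, and the energy inequality for a single oscillator gives two bounds on the mean square error in mode $k$.

1. Applied to each solution, it gives $C/k^2$.
2. Applied to the difference of the two solutions, where the noise cancels, it gives $C\bar\nu^4k^4$ plus a term that Gronwall's lemma absorbs.

Summing the smaller of the two gives $C\bar\nu^{2/3}$ for every $N$, on finite time intervals and under the hypotheses of [8].

From [8] we keep the coupling by a common noise, the normal modes and their energies, the Gaussian bound on the initial law, and the use of Gronwall's lemma. Balancing consistency at low frequencies against regularity at high frequencies is a standard device. The corresponding root mean square exponent $1/3$ is familiar from spatial discretizations of the stochastic wave equation [6, 9].

For the limits (i), the proofs in [8] rest on the weak convergence theory of Markov processes. We eliminate the Lagrange multipliers as is done there, and then remove the stochastic integral by an elementary case of the transformation of Doss [2] and Sussmann [10]. No tightness or truncation argument remains. Related pathwise estimates for infinite mass limits with affine constraints are due to Hartmann, Neureither and Sharma [5].

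Sections 2 and 3 treat the limits (i). Section 4, which can be read on its own, proves the main result (Proposition 4.3) and shows that its exponent cannot be improved. Appendix A quotes the known equilibrium properties of the limiting processes, which are not used in any convergence proof.

## 2. Langevin processes with constraints

Let $\mathbf M$ be a constant symmetric positive definite matrix on $\mathbb R^D$, and let $\boldsymbol\gamma,\boldsymbol\sigma$ be constant matrices with $\boldsymbol\sigma\boldsymbol\sigma^T=2\boldsymbol\gamma/\beta$. For a smooth map $c:\mathbb R^D\to\mathbb R^n$, write $\nabla c$ for its $D\times n$ gradient and $\Gamma=\nabla^Tc\,\mathbf M^{-1}\nabla c$ for its Gram matrix. Let $\Phi$ be a smooth function on $\{\det\Gamma\ne0\}$.

**Definition 2.1 (Constrained Langevin process).** The process with constraint $c$ and potential $\Phi$ is the solution in $\{\det\Gamma\neq0\}$ of

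$$
dx=u\,dt,\qquad \mathbf M\,du=-(\nabla\Phi(x)+\boldsymbol\gamma u)\,dt+\boldsymbol\sigma\,dW-\nabla c(x)\,d\lambda,\qquad c(x)=0, \tag{2.1}
$$

where $W$ is a standard Wiener process and the multiplier $\lambda$ is a continuous semimartingale. A state $(x,u)$ is *admissible* if $c(x)=0$, $\nabla^Tc(x)\,u=0$ and $\det\Gamma(x)\ne0$. Initial states are admissible and independent of $W$.

The process $(x,u)$ is unchanged if $c$ is multiplied by a nonzero constant. It is also unchanged if one adds to $\Phi$ a function that is constant on $\{c=0\}$, since the gradient of such a function lies in the range of $\nabla c$ there. Both changes only affect $\lambda$.

As in [8], it is a standing assumption in Sections 2 and 3 that the processes considered exist for all times.

**Lemma 2.2 (Continuous dependence).** *Let $c$ and $\Phi$ be jointly smooth in $x$ and a finite-dimensional parameter $\alpha$. Suppose that $\alpha\to\alpha_*$ and that the initial states converge almost surely to a state admissible for $\alpha_*$. Then the solutions of (2.1) driven by the same $W$ converge almost surely, uniformly on bounded time intervals, to the solution for $\alpha_*$. If the initial states converge only in law, the paths converge in law.*

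*Proof.* Differentiating $c(x)=0$ twice gives $\nabla^Tc\,du+\operatorname{Hess}c\,(u,u)\,dt=0$, that is,

$$
\Gamma\,d\lambda=\operatorname{Hess}c\,(u,u)\,dt+\nabla^Tc\,\mathbf M^{-1}\big(\boldsymbol\sigma\,dW-(\nabla\Phi+\boldsymbol\gamma u)\,dt\big).
$$

Conversely, this choice of $\lambda$ preserves both $\nabla^Tc\,u=0$ and $c=0$. So (2.1) is equivalent to a system

$$
dx=u\,dt,\qquad du=A(\alpha,x,u)\,dt+S(\alpha,x)\,dW,
$$

with $A$ and $S$ smooth on the open set where $\det\Gamma\ne0$.

The path $x$ is $C^1$. Setting $y=u-S(\alpha,x)W_t$ and using the product rule, we obtain the equivalent system

$$
\dot x=y+S(\alpha,x)W_t,\qquad \dot y=A(\alpha,x,\dot x)-\big(D_xS(\alpha,x)\,\dot x\big)W_t.
$$

For each continuous path $W$ this is an ordinary differential equation. Its right side is continuous, and locally Lipschitz in $(\alpha,x,y)$. The maximal solution of such an equation has an open domain in time, parameter and initial state, and is jointly continuous there [4, Chapter V]. This gives the first assertion. The second follows by Skorokhod's representation of the initial states. ∎

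## 3. The penalized dynamics at fixed size

### 3.1. Description of the family

Take $x=(q,z)\in\mathbb R^d\times\mathbb R^n$ and momenta $(p,p_z)=\mathbf Mu$, with

$$
\mathbf M=\operatorname{diag}(M,M_z),\qquad \boldsymbol\gamma=\operatorname{diag}(\gamma,\gamma_z),\qquad \boldsymbol\sigma=\operatorname{diag}(\sigma,\sigma_z).
$$

**Definition 3.1 (IMMP process [8]).** The IMMP process is (2.1) with $c=\xi(q)-z/\nu$ and $\Phi=V+V_{\mathrm{fix},\nu}$.

We write

$$
G=\nabla^T\xi\,M^{-1}\nabla\xi,\qquad V_{\mathrm{fix}}=\frac1{2\beta}\ln\det G,\qquad \mathcal M_0=\xi^{-1}(0).
$$

Other level sets of $\xi$ reduce to $\mathcal M_0$ by translation. Given a smooth function $U(q,z)$, consider the three-parameter family

$$
c=\alpha_1\xi(q)-\alpha_2z,\qquad \Gamma=\alpha_1^2G+\alpha_2^2M_z^{-1},\qquad \Phi=U(q,\alpha_3z)+\frac1{2\beta}\ln\det\Gamma. \tag{3.1}
$$

Let $\alpha_1,\alpha_2>0$ and $\nu=\alpha_1/\alpha_2$. The identity $\det(\mathrm{Id}+XY)=\det(\mathrm{Id}+YX)$ gives

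$$
\det M_\nu=\alpha_2^{-2n}\det M\,\det M_z\,\det\Gamma.
$$

Hence the last term of $\Phi$ is $V_{\mathrm{fix},\nu}$ up to a constant. Moreover $z=\nu\xi(q)$ on $\{c=0\}$. By the observation after Definition 2.1, the data (3.1) define the IMMP process with penalty $\nu$ and potential $V(q)=U(q,\alpha_3\nu\,\xi(q))$.

### 3.2. Small penalty, large penalty and infinite stiffness

**Proposition 3.2 (The three limits).** *Let $\xi$, $V$ and $U$ be smooth, and let the processes below exist for all times. Assume that the initial states $(q,p,z,p_z)$ converge in law. In (ii) and (iii), assume also that $G$ is invertible on $\mathcal M_0$. Then the following limits hold in law, for uniform convergence on bounded time intervals.*

*(i) As $\nu\to0$, both $(q,p)$ and $(q,M_\nu M^{-1}p)$ converge to the solution of*

$$
dq=M^{-1}p\,dt,\qquad dp=-(\nabla V+\gamma\dot q)\,dt+\sigma\,dW.
$$

*(ii) As $\nu\to\infty$, the IMMP process converges to the solution of (3.2) below with $U(q,z)=V(q)$. The pairs $(q,p)$ and $(z,p_z)$ then decouple.*

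*(iii) If $V(q)=U(q,\xi(q)/\epsilon)$, $\epsilon\to0$ and $\epsilon\nu\to\bar\nu\in(0,\infty)$, it converges to the solution of*

$$
\begin{cases}
dq=M^{-1}p\,dt,\qquad dz=M_z^{-1}p_z\,dt,\qquad \xi(q)=0,\\
dp=-\big(\nabla_1U(q,z/\bar\nu)+\nabla V_{\mathrm{fix}}+\gamma\dot q\big)\,dt+\sigma\,dW-\nabla\xi\,d\lambda,\\
dp_z=-\big(\bar\nu^{-1}\nabla_2U(q,z/\bar\nu)+\gamma_z\dot z\big)\,dt+\sigma_z\,dW_z.
\end{cases} \tag{3.2}
$$

*With a common noise and almost surely convergent initial states, the limits hold almost surely.*

*Proof.* Apply Lemma 2.2 to (3.1), taking $U(q,z)=V(q)$ in (i) and (ii), with these parameters:

| Case | $\alpha$ | $\alpha_*$ | Limiting constraint | Limiting $\Gamma$ |
|---|---|---|---|---|
| (i) | $(\nu,1,0)$ | $(0,1,0)$ | $z=0$ | $M_z^{-1}$ |
| (ii) | $(1,1/\nu,0)$ | $(1,0,0)$ | $\xi(q)=0$ | $G$ |
| (iii) | $(1,1/\nu,1/(\epsilon\nu))$ | $(1,0,1/\bar\nu)$ | $\xi(q)=0$ | $G$ |

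The position and velocity constraints pass to the limit, and the last column is invertible on the limiting constraint set. The limiting initial state is therefore admissible. At $\alpha_*$, equation (2.1) is the stated equation. Finally, in (i), $M_\nu\to M$ locally uniformly. ∎

**Remark 3.3.** Convergence of the initial states is left implicit in [8]. It is necessary, being the conclusion at time zero.

## 4. Analysis of the harmonic particle chain

### 4.1. The model and its normal modes

Give $\mathbb R^N$ the scalar product $\langle x,y\rangle=N^{-1}x^Ty$, with norm $\|\cdot\|_{\ell_2}$. Put $\nabla^d_iq=N(q_{i+1}-q_i)$ for $1\le i<N$, and let $\Delta_d=-(\nabla^d)^T\nabla^d$ be the discrete Neumann Laplacian.

The matrix $-\Delta_d$ has an orthonormal eigenbasis $\phi_0=(1,\dots,1),\phi_1,\dots,\phi_{N-1}$, with eigenvalues

$$
\delta_k=4N^2\sin^2\frac{k\pi}{2N},\qquad 4k^2\le\delta_k\le\pi^2k^2. \tag{4.1}
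$$

Writing $\hat x_k=\langle x,\phi_k\rangle$, the two norms used in [8] are

$$
\|x\|_{\ell_2}^2=\sum_{k\ge0}\hat x_k^2,\qquad \|x\|_{h_{-1}}^2=\hat x_0^2+\sum_{k\ge1}\frac{\hat x_k^2}{\delta_k}.
$$

The chain in the exterior potential $v:\mathbb R\to\mathbb R$ has inverse temperature $\beta_N=\beta/N$ and Hamiltonian

$$
H_N=\tfrac12p^Tp-\tfrac12q^T\Delta_dq+\sum_{i=1}^Nv(q_i).
$$

Its penalized dynamics is

$$
\begin{cases}
dq=M_{\bar\nu}^{-1}p\,dt,\qquad M_{\bar\nu}=\mathrm{Id}-\bar\nu^2\Delta_d,\\
dp=\big(\Delta_dq-v'(q)-\gamma\dot q\big)\,dt+\sigma\sqrt N\,dW.
\end{cases} \tag{4.2}
$$

Here $v'$ acts on each coordinate, $\gamma\ge0$ and $\sigma^2=2\gamma/\beta$. The value $\bar\nu=0$ gives the original chain.

Set $m_k=1+\bar\nu^2\delta_k$ and $f=v'(q)$. Each $B_k=\sqrt N\,\langle W,\phi_k\rangle$ is a standard Brownian motion, and (4.2) reads

$$
d\hat q_k=\frac{\hat p_k}{m_k}\,dt,\qquad d\hat p_k=\Big(-\delta_k\hat q_k-\gamma\frac{\hat p_k}{m_k}-\hat f_k\Big)dt+\sigma\,dB_k. \tag{4.3}
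$$

A bounded $v$ does not confine the centre of mass $\hat q_0$, so $e^{-\beta_NH_N}$ is not integrable in that variable. The canonical initial law in [8] therefore needs a convention for $\hat q_0$. We allow every choice.

**Definition 4.1 (Canonical state).** A random state $(p,q)$ is *canonical* if, conditionally on $\hat q_0$, its other spectral coordinates have density proportional to $e^{-\beta_NH_N}$. The law of $\hat q_0$ is arbitrary.

### 4.2. Convergence uniformly in the size

**Lemma 4.2 (Energy of one oscillator).** *Let $\delta,\gamma\ge0$, $m\ge1$ and $s\in\mathbb R$. Let $B$ be a standard Brownian motion and $a,b$ continuous adapted processes. If*

$$
dx=\Big(\frac ym+a\Big)dt,\qquad dy=\Big(-\delta x-\gamma\frac ym+b\Big)dt+s\,dB,
$$

*then $\mathcal E=(1+\delta)x^2+y^2/m$ satisfies*

$$
\mathbb E\,\mathcal E(t)\le e^{2t}\Big(\mathbb E\,\mathcal E(0)+\int_0^t\mathbb E\big[(1+\delta)a^2+b^2+s^2\big]\,d\tau\Big).
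$$

*Proof.* By Itô's formula, the drift of $\mathcal E$ is

$$
\frac{2xy}m+2(1+\delta)xa+\frac{2yb}m-\frac{2\gamma y^2}{m^2}+\frac{s^2}m\ \le\ 2\mathcal E+(1+\delta)a^2+b^2+s^2,
$$

where we used $m\ge1$ and $2XY\le X^2+Y^2$ on the first three terms. So the drift of $e^{-2t}\mathcal E$ is at most $(1+\delta)a^2+b^2+s^2$. Localize the martingale part, take expectations and apply Fatou's lemma. ∎

**Proposition 4.3 (Main result: macroscopic convergence with a rate).** *Let $v$ be bounded and differentiable, and suppose that*

$$
\|v'(q)-v'(\tilde q)\|_{h_{-1}}\le L\|q-\tilde q\|_{\ell_2} \tag{4.4}
$$

*with $L$ independent of $N$. Let $(p^0(0),q^0(0))$ be canonical and independent of $W$, and fix $\theta\in[-\frac12,\frac12]$. For $\bar\nu\ge0$, let $(p^{\bar\nu},q^{\bar\nu})$ solve (4.2), with the same $W$, from the initial state $(M_{\bar\nu}^{\theta}\,p^0(0),\,q^0(0))$.*

*Then for every $T>0$ there is a constant $C$, depending only on $T,\beta,\gamma,L$ and $\|v\|_\infty$, such that*

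$$
\mathbb E\|q^{\bar\nu}(t)-q^0(t)\|_{\ell_2}^2\le C\,\bar\nu^{2/3}\qquad\text{for all }N\ge1,\ \bar\nu>0,\ t\in[0,T]. \tag{4.5}
$$

*In particular (1.2) holds. The case $\theta=-\frac12$ gives [8, Proposition 7.1].*

*Proof.* Throughout, $t\le T$, and $C$ denotes constants with the stated dependence.

*Step 1: the energy of each solution.* Taking constant vectors in (4.4) shows that $v'$ is $L$-Lipschitz on $\mathbb R$, so (4.2) is well posed. By the mean value theorem, every unit interval contains a point where $|v'|\le2\|v\|_\infty$. Hence

$$
|\hat f_k|\le\|v'\|_\infty\le2\|v\|_\infty+L.
$$

Next, $\beta_NH_N$ differs from $\frac\beta2\sum_k(\hat p_k^2+\delta_k\hat q_k^2)$ by at most $\beta\|v\|_\infty$. Given $\hat q_0$, the canonical law is therefore at most $e^{2\beta\|v\|_\infty}$ times a centred Gaussian law under which $\hat p_k$ and $\sqrt{\delta_k}\,\hat q_k$ have variance $1/\beta$ for $k\ge1$.

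Since $\delta_k\ge4$ and $m_k^{2\theta-1}\le1$, each mode $k\ge1$ starts with mean energy at most $C$. Lemma 4.2, applied to (4.3) with $a=0$, $b=-\hat f_k$ and $s=\sigma$, gives

$$
\mathbb E\Big[(1+\delta_k)\,\hat q_k^{\bar\nu}(t)^2+\frac{\hat p_k^{\bar\nu}(t)^2}{m_k}\Big]\le C\qquad(k\ge1,\ \bar\nu\ge0).
$$

Put $w=q^{\bar\nu}-q^0$. Using this bound for $\bar\nu$ and for $0$, we get

$$
\mathbb E\,\hat w_k(t)^2\le\frac C{k^2},\qquad \mathbb E\,\hat p^0_k(t)^2\le C\qquad(k\ge1). \tag{4.6}
$$

*Step 2: the energy of the difference.* Let $g=v'(q^{\bar\nu})-v'(q^0)$, and subtract the two copies of (4.3). The pair $x=\hat w_k$, $y=\hat p_k^{\bar\nu}-\hat p_k^0$ solves the system of Lemma 4.2 with $m=m_k$, $\delta=\delta_k$ and

$$
s=0,\qquad a=(m_k^{-1}-1)\,\hat p_k^0,\qquad b=-\gamma a-\hat g_k.
$$

It starts from $x(0)=0$ and $y(0)=(m_k^\theta-1)\,\hat p_k^0(0)$.

Both $|m_k^{-1}-1|$ and $|m_k^\theta-1|$ are at most $m_k-1\le\pi^2\bar\nu^2k^2$. By (4.6), $\mathbb E\,a^2$ and $\mathbb E\,y(0)^2$ are thus at most $C\bar\nu^4k^4$. This also holds for $k=0$, where $a=y(0)=0$. Apply the lemma and divide by $1+\delta_k$:

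$$
\mathbb E\,\hat w_k(t)^2\le C\bar\nu^4k^4+C\int_0^t\frac{\mathbb E\,\hat g_k(\tau)^2}{1+\delta_k}\,d\tau\qquad(k\ge0). \tag{4.7}
$$

*Step 3: summation.* Let $K=\bar\nu^{-2/3}$. Use (4.7) for $k\le K$ and (4.6) for $k>K$. We have

$$
\sum_{k\le K}\bar\nu^4k^4+\sum_{k>K}\frac1{k^2}\le\bar\nu^4K^5+\frac2K=3\bar\nu^{2/3},
$$

and, by (4.4),

$$
\sum_k\frac{\hat g_k^2}{1+\delta_k}\le\|g\|_{h_{-1}}^2\le L^2\|w\|_{\ell_2}^2.
$$

Therefore

$$
\mathbb E\|w(t)\|_{\ell_2}^2\le C\bar\nu^{2/3}+C\int_0^t\mathbb E\|w(\tau)\|_{\ell_2}^2\,d\tau.
$$

The left side is bounded on $[0,T]$, by (4.7) and the boundedness of $g$. Gronwall's lemma gives (4.5). ∎

**Remark 4.4.** The choice $\theta=\frac12$ starts the penalized chain in its own canonical law. The choice $\theta=0$ gives the two chains identical initial states.

### 4.3. Optimality of the exponent

The cut-off $\bar\nu^{-2/3}$ is the order of the wave number at which penalized and unpenalized modes lose phase in a time of order one. This gives a matching lower bound.

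**Proposition 4.5 (Lower bound).** *In Proposition 4.3, take $v=0$ and $\gamma=0$. There is $c_0=c_0(T,\beta)>0$ such that, for all sufficiently small $\bar\nu>0$,*

$$
\liminf_{N\to\infty}\ \sup_{t\le T}\ \mathbb E\|q^{\bar\nu}(t)-q^0(t)\|_{\ell_2}^2\ge c_0\,\bar\nu^{2/3}.
$$

*Proof.* For $k\ge1$, put $\omega_k=\sqrt{\delta_k}$ and $\tilde\omega_k=\omega_k/\sqrt{m_k}$. By (4.3), $\hat w_k(t)$ is the sum of $(\cos\tilde\omega_kt-\cos\omega_kt)\,\hat q_k^0(0)$ and a deterministic multiple of $\hat p_k^0(0)$. These two initial coordinates are independent and centred, so

$$
\mathbb E\,\hat w_k(t)^2\ge\frac{(\cos\tilde\omega_kt-\cos\omega_kt)^2}{\beta\delta_k}.
$$

Let $J=\lceil(3/T)^{1/3}\bar\nu^{-2/3}\rceil$. Take $\bar\nu$ so small that $2\pi J\bar\nu\le1$, and take $N>2J$. For $J<k\le2J$ we then have $\bar\nu^2\delta_k\le1$. Since $1-(1+r)^{-1/2}\ge r/4$ on $[0,1]$,

$$
\omega_k-\tilde\omega_k\ge\tfrac14\bar\nu^2\omega_k^3\ge2\bar\nu^2k^3\ge6/T.
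$$

Now expand

$$
(\cos\tilde\omega_kt-\cos\omega_kt)^2=1+\tfrac12\cos2\tilde\omega_kt+\tfrac12\cos2\omega_kt-\cos(\omega_k+\tilde\omega_k)t-\cos(\omega_k-\tilde\omega_k)t.
$$

All four frequencies are at least $6/T$, because $2\tilde\omega_k\ge\omega_k$. Each cosine thus has mean at most $1/6$ in absolute value over $[0,T]$, and the left side has mean at least $1/2$.

Sum over these $J$ modes, using $\delta_k\le4\pi^2J^2$. The time average of $\mathbb E\|w\|_{\ell_2}^2$ is at least $1/(8\pi^2\beta J)$, which proves the claim. ∎

## Appendix A. Equilibrium properties of the limiting processes

Propositions 3.7 and 6.6 of [8] also record that the limits in Proposition 3.2(ii) and (iii) are reversible and ergodic. These are general facts about constrained Langevin processes. We quote them and claim no new proof.

Suppose that $e^{-\beta(\frac12u^T\mathbf Mu+\Phi)}$ is integrable for the Liouville measure on the admissible states. By [7, Proposition 3.2], the resulting probability measure is stationary for (2.1), and the stationary process is reversible up to reversal of the momenta. It is ergodic if $\boldsymbol\gamma$ is positive definite, the constraint manifold being assumed connected.

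Apply this on $\mathcal M_0$ in case (ii), and on $\mathcal M_0\times\mathbb R^n$ in case (iii). Integration over the momenta contributes a constant. If $\sigma_{\mathcal M_0}$ is the surface measure for the metric $M$, the co-area formula gives

$$
e^{-\beta V_{\mathrm{fix}}}\sigma_{\mathcal M_0}(dq)=(\det G)^{-1/2}\sigma_{\mathcal M_0}(dq)\ \propto\ \delta_{\xi(q)=0}(dq).
$$

The $q$-marginal is therefore proportional to $e^{-\beta V(q)}\delta_{\xi(q)=0}(dq)$ in case (ii), and to $\big(\int e^{-\beta U(q,z)}dz\big)\,\delta_{\xi(q)=0}(dq)$ in case (iii).
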